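\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}

\title{How Simple Can a Hard Instance Be for Offline RL\\ with Linear Function Approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Foster and Kakade proved that offline policy evaluation with horizon $H$ can require $\Omega((d/2)^H)$ samples, although every policy has a $Q$-function that is linear in $d$ known features and the data covariance is as well conditioned as it can be.

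We give a short, self-contained proof of their theorem. The hard instance has two states per level, one transition rule and one reward formula. The $Q$-function is chosen first and the rewards are its increments, so realizability for all policies needs no calculation. The statistical step is one application of the Cauchy--Schwarz inequality. The argument gives the stronger bound $\Omega(d^H/\varepsilon^2)$ for accuracy $\varepsilon$, and we show that $O(d^H/\varepsilon^2)$ samples per level suffice.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), the value of a policy has to be inferred from data that the policy did not generate. For horizon one and linear features this is a regression problem, and two conditions make it easy: the target is linear in the features (realizability), and the data have a well-conditioned feature covariance (coverage). \citet{wfk} showed that for horizon $H$ the same two conditions leave the problem exponentially hard.

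Soon afterwards, \citet{ajx} found a two-state example that proves a related result for discounted problems. They cautioned that the finite-horizon construction might admit no such simplification, and asked whether the two lower bounds are essentially the same. This paper takes up the following question:
\begin{center}
\textbf{Does the finite-horizon lower bound also have a two-state proof?}
\end{center}

\paragraph{Our Contributions.}
It does, and the resulting bound is sharp. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the formal versions of the next statement.

\begin{theorem}[Informal]
Under realizability for all policies and optimal coverage in dimension $d$, estimating the value of any given policy to accuracy $\varepsilon$ takes $\Omega(d^H/\varepsilon^2)$ samples in the worst case, even with deterministic transitions and two states per level. For $d\ge2$, this many samples per level also suffice, up to an absolute constant.
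\end{theorem}

We keep the central idea of \citet{wfk}: an unobserved state whose feature is the normalized sum of the observed features magnifies values at every level, so that a tiny bias in the last rewards determines the answer. Three parts of their proof are no longer needed.
\begin{itemize}
\item \emph{The controlled dynamics.} Their two actions have different transitions and use different halves of the feature space. Here actions affect neither transitions nor rewards. This also removes the parity condition on $d$ and the loss of $2^H$.
\item \emph{The realizability lemma.} They specify rewards in four cases, sum them to find the $Q$-values, and fit policy-dependent weights, with a separate check at the last level. We start from the weights and define the rewards by one formula, which makes those weights correct for every policy.
\item \emph{The imported testing bound.} They reduce to a coin-testing problem and quote a lower bound for it. We use the second moment of the likelihood ratio, which takes one line to compute.
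\end{itemize}
The entire proof is in Section~\ref{sec:proof} and relies on no outside result.

\section{Related Work}

\paragraph{Hardness Results.}
The result reproved here is Theorem~4.1 of \citet{wfk}. The two closest later constructions concern the discounted setting. The example of \citet{ajx} cannot be solved even with infinite data, but it relies on a self-loop, and its minimum eigenvalue is $\gamma^2/d$ for discount factor $\gamma$, rather than $1/d$. Our instance is an unrolled form of it (Remark~\ref{rem:ajx}). \citet{csb} reach eigenvalue $1/d$ with a discounted adaptation of the instance of \citet{wfk}. They already use a single action and send the observed states of a level to one unobserved state, and our one-action variant has the same transition pattern as that part of their instance. Their proof has three groups of states, computes the values by induction, and, like that of \citet{wfk}, quotes Lemma~5.1 of \citet{ab}. Lower bounds under other conditions on the data are due to \citet{zanette} and \citet{fksx}.

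\paragraph{Techniques.}
Rewards that are differences of a potential come from reward shaping \citep{nhr}. \citet{zanette} explains the hardness of discounted problems through weight vectors whose Bellman differences vanish on the data; see also \citet{pkbk}. Our weights have this property at all levels but the last. The second-moment change of measure is standard in statistics \citep[Chapter~2]{tsybakov}.

\paragraph{Upper Bounds.}
\citet{wfk} analyze least-squares policy evaluation. Under optimal coverage, their bound on the squared error with $N$ samples per level is $d^H\,\mathrm{poly}(d,H)/\sqrt N$. Instance-dependent bounds for discounted problems are given by \citet{pkbk} and \citet{ahkj}. Like the latter, we avoid a factor of $d$ by measuring the error in one direction at a time.

\section{The Offline Policy Evaluation Problem}

We use the model of \citet{wfk}. Write $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

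\paragraph{Episodic Reinforcement Learning.}
A Markov decision process (MDP) of horizon $H$ has disjoint levels of states $\states_1,\dots,\states_H$, an action set $\actions$, and a fixed initial state $s_1\in\states_1$. Playing $a$ at $s\in\states_h$ produces a random reward in $[-1,1]$ and a successor in $\states_{h+1}$, where $\states_{H+1}$ consists of a terminal state of value zero. As in \citet{wfk}, an MDP is called \emph{deterministic} if its transitions are; its rewards may be random.

\paragraph{Value Functions.}
A policy $\pi$ assigns a distribution over actions to each state. For $s\in\states_h$, let $Q_h^\pi(s,a)$ be the expected total reward from playing $a$ at $s$ and following $\pi$ afterwards. Put $V_h^\pi(s)=\E_{a\sim\pi(s)}Q_h^\pi(s,a)$ and $V^\pi=V_1^\pi(s_1)$.

\paragraph{Linear Function Approximation.}
Each state-action pair has a known feature vector $\phi(s,a)\in\R^d$.

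\begin{assumption}[Realizability]\label{as:real}
For each policy $\pi$ and each $h\in[H]$, some $\theta_h^\pi\in\R^d$ satisfies $Q_h^\pi(s,a)=(\theta_h^\pi)^\top\phi(s,a)$ on $\states_h\times\actions$.
\end{assumption}

\paragraph{Offline Data.}
A sample from level $h$ is a tuple $(s,a,r,s')$, where $(s,a)$ is drawn from a distribution $\mu_h$ on $\states_h\times\actions$ and the MDP generates the reward $r$ and the successor $s'$. An algorithm, possibly randomized, receives $\pi$, $\phi$ and, for each level $h$, a dataset $D_h$ of prescribed size. All samples are independent. It returns an estimate $\hat V$ of $V^\pi$.

\section{The Lower Bound:\\ Two States per Level are Enough}\label{sec:lower}

The coverage condition is the following. No larger eigenvalue is possible, since the covariance has trace at most one.

\begin{assumption}[Coverage]\label{as:cov}
All features satisfy $\|\phi(s,a)\|_2\le1$, and for each $h\in[H]$ the smallest eigenvalue of $\E_{\mu_h}[\phi\phi^\top]$ equals $1/d$.
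\end{assumption}

\begin{theorem}\label{thm:lower}
Let $d,H\ge1$ and $0<\varepsilon\le1/2$. There are two deterministic MDPs, differing only in their rewards, that satisfy Assumptions~\ref{as:real} and~\ref{as:cov} with the same features and data distributions and have the following property. For \emph{every} policy $\pi$, an algorithm that achieves $|\hat V-V^\pi|<\varepsilon$ with probability at least $0.9$ in both MDPs must have
\[
|D_H|>\frac{d^H}{2\varepsilon^2},
\]
however large the other datasets are. The MDPs can be chosen with two states per level and $d$ actions, or with $d+1$ states per level and any prescribed finite, nonempty action set.
\end{theorem}

For constant $\varepsilon$ this is $\Omega(d^H)$, which implies the $\Omega((d/2)^H)$ bound of \citet{wfk}. The second choice includes their regime of two actions and $O(dH)$ states.

\begin{remark}[Order of quantifiers]
\citet{wfk} word their theorem with the MDP chosen after the algorithm but before the policy. Their proof, like ours, fixes a pair of MDPs and shows that for each policy the algorithm fails on one of the two. With a single action there is a single policy, so Theorem~\ref{thm:lower} also gives their statement in its literal order. With two or more actions that order is unattainable: by the intermediate value theorem, the algorithm that outputs $H(2\pi(a_1\mid s_1)-1)$, for a fixed action $a_1$, is exactly right for some policy in every MDP.
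\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

Let $\gamma=d^{-1/2}$ and $u=\gamma(e_1+\dots+e_d)$. Then $u^\top u=1$ and $u^\top e_i=\gamma$ for all $i$. For each $b\in[0,1]$ we define an MDP $M_b$, shown in Figure~\ref{fig:hard}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,x=2.4cm,y=1.4cm,
  st/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[st,label=above:{$b$}] (y1) at (0,1) {$y_1$};
\node[st,label=above:{$b\gamma$}] (y2) at (1,1) {$y_2$};
\node[st,label=above:{$b\gamma^2$}] (y3) at (2,1) {$y_3$};
\node (yd) at (3,1) {$\cdots$};
\node[st,label=above:{$b\gamma^{H-1}$}] (yH) at (4,1) {$y_H$};
\node[st,fill=black!12,label=below:{$b\gamma$}] (x1) at (0,0) {$x_1$};
\node[st,fill=black!12,label=below:{$b\gamma^2$}] (x2) at (1,0) {$x_2$};
\node[st,fill=black!12,label=below:{$b\gamma^3$}] (x3) at (2,0) {$x_3$};
\node (xd) at (3,0) {$\cdots$};
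\node[st,fill=black!12,label=below:{$b\gamma^{H}$}] (xH) at (4,0) {$x_H$};
\draw[->] (y1)--(y2); \draw[->] (y2)--(y3);
\draw[->] (y3)--(yd); \draw[->] (yd)--(yH);
\draw[->] (x1)--(y2); \draw[->] (x2)--(y3);
\draw[->] (x3)--(yd); \draw[->] (xd)--(yH);
\end{tikzpicture}
\caption{The MDP $M_b$, with each state labeled by its value. Only shaded states are sampled. Apart from $x_H$, each has the same value as its successor, and hence mean reward zero.}
\label{fig:hard}
\end{figure}

\paragraph{States, Features and Data.}
Level $h$ has two states $x_h$ and $y_h$, and $\actions=[d]$. The initial state is $y_1$. Every transition from level $h$ leads to $y_{h+1}$, with $y_{H+1}$ terminal. Set
\[
\phi(x_h,a)=e_a,\qquad \phi(y_h,a)=u,
\]
and let $\mu_h$ be uniform on $\{x_h\}\times\actions$. The features are unit vectors and $\E_{\mu_h}[\phi\phi^\top]=I/d$, so Assumption~\ref{as:cov} holds.

\paragraph{Rewards.}
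Let $\theta_h=b\gamma^{h-1}u$ for $h\in[H]$, and let $\theta_{H+1}=0$. The reward of a pair $(s,a)$ at level $h$ is a random sign $\pm1$ with mean
\begin{equation}\label{eq:reward}
\theta_h^\top\phi(s,a)-\theta_{h+1}^\top u .
\end{equation}
Both terms lie in $[0,1]$, so this is a valid mean. Every pair visited after $(s,a)$ has feature $u$, whatever the policy. The means therefore telescope to
\[
Q_h^\pi(s,a)=\theta_h^\top\phi(s,a)\qquad\text{for every }\pi .
\]
Thus Assumption~\ref{as:real} holds, and every policy has value $V^\pi=\theta_1^\top u=b$.

\paragraph{The Lower Bound.}
A sampled pair has a basis vector as its feature. Its mean reward~\eqref{eq:reward} is therefore $b\gamma^h-b\gamma^h=0$ if $h<H$, and $b\gamma^H$ if $h=H$.

Take $b=2\varepsilon$, and let $\PP_0$ and $\PP_b$ be the joint laws of the data and the algorithm's random seed in $M_0$ and $M_b$. They differ only in the bias of the $N=|D_H|$ rewards $r_1,\dots,r_N$ in $D_H$, which are independent fair signs under $\PP_0$. So the likelihood ratio of $\PP_b$ to $\PP_0$ is
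\[
L=\prod_{i=1}^N(1+b\gamma^Hr_i),\qquad\text{with}\qquad
\E_0[L^2]=(1+b^2\gamma^{2H})^N\le\exp(4\varepsilon^2N/d^H).
\]
Fix any policy and let $G$ be the event $\hat V>\varepsilon$. If the algorithm succeeds in both MDPs, then $\PP_0(G)\le0.1$ and $\PP_b(G)\ge0.9$. By Cauchy--Schwarz,
\[
0.81\le\PP_b(G)^2=\bigl(\E_0[L\mathbf 1_G]\bigr)^2\le\PP_0(G)\,\E_0[L^2]\le0.1\exp(4\varepsilon^2N/d^H).
\]
Since $\ln 8.1>2$, this gives $N>d^H/(2\varepsilon^2)$.

\paragraph{Other Action Sets.}
The action served only to select a basis vector, and the state can do that instead. Given any $\actions$, replace $x_h$ by states $x_h^1,\dots,x_h^d$ with $\phi(x_h^i,a)=e_i$, and let $\mu_h$ be uniform on $\{x_h^1,\dots,x_h^d\}\times\actions$. The rest of the construction and the argument are unchanged. \qed

\begin{remark}[Relation to the discounted example]\label{rem:ajx}
In the example of \citet{ajx}, an observed state with scalar feature $\gamma$ and reward zero leads to an unobserved absorbing state with feature $1$. Give the absorbing state reward $b(1-\gamma)$, so that the two values under discount $\gamma$ are $b\gamma$ and $b$. Unroll this chain for $H$ steps, let the last step pay the whole remaining value, and multiply the rewards of step $h$ by $\gamma^{h-1}$. The result has exactly the transitions and mean rewards of $M_b$, and the scalar features are the numbers $u^\top\phi$.

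In this sense the answer to their question is yes: one chain underlies both lower bounds, and error amplification is discounting read backwards. Truncation exposes a bias of $b\gamma^H$ at the last level, which is why the bound is of order $\gamma^{-2H}$ rather than infinite.
\end{remark}

\section{The Upper Bound:\\ The Two-State Instance is a Worst Case}\label{sec:upper}

This section is not needed for Theorem~\ref{thm:lower}. It shows that no other instance can improve the bound on the number of samples per level by more than a constant factor.

\paragraph{The Estimator.}
Assumption~\ref{as:cov} forces $\E_{\mu_h}[\phi\phi^\top]=I/d$, because the $d$ eigenvalues are at least $1/d$ and sum to at most one. We can therefore run least-squares policy evaluation with the true covariance in place of the empirical one. Let $\psi(s)=\E_{a\sim\pi(s)}\phi(s,a)$, with $\psi=0$ at the terminal state, and note that $\|\psi(s)\|_2\le1$. Given $N$ samples per level, set $\hat\theta_{H+1}=0$ and
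\[
\hat\theta_h=\frac dN\sum_{(s,a,r,s')\in D_h}\phi(s,a)\bigl(r+\psi(s')^\top\hat\theta_{h+1}\bigr)\quad(h=H,\dots,1),
\qquad \hat V=\psi(s_1)^\top\hat\theta_1 .
\]

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $N\ge H$. Suppose that Assumption~\ref{as:cov} holds, and that Assumption~\ref{as:real} holds at least for the policy $\pi$ being evaluated. Then
\[
\E\bigl[(\hat V-V^\pi)^2\bigr]\le\frac{33\,d^H}{N}.
\]
In particular, for $0<\varepsilon\le1$, any $N\ge330\,d^H/\varepsilon^2$ gives $|\hat V-V^\pi|<\varepsilon$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Put $\theta^\pi_{H+1}=0$ and $\Delta_h=\hat\theta_h-\theta_h^\pi$. Let $(s,a,r,s')$ be a fresh sample from level $h$. The Bellman equation and the covariance identity give
\[
\theta_h^\pi=d\,\E\bigl[\phi(s,a)\bigl(r+\psi(s')^\top\theta_{h+1}^\pi\bigr)\bigr].
\]
Since $\hat\theta_{h+1}$ is independent of $D_h$, backward induction shows that $\E[\Delta_h]=0$ for all $h$.

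Let $m_h=\max_{\|v\|_2\le1}\E[(v^\top\Delta_h)^2]$. Fix $v$ with $\|v\|_2\le1$, and write
\[
W=d\,v^\top\phi(s,a),\qquad Y=r+V^\pi_{h+1}(s'),\qquad Z=\psi(s')^\top\Delta_{h+1}.
\]
Then $\E[W^2]\le d$, $|Y|\le H-h+1$ and $\E[WY]=v^\top\theta_h^\pi$. Conditionally on the fresh sample, $Z$ has mean zero and second moment at most $m_{h+1}$. Conditionally on $\Delta_{h+1}$, the number $v^\top\hat\theta_h$ is an average of $N$ independent copies of $W(Y+Z)$. Splitting its error into conditional bias and variance, and applying Cauchy--Schwarz to the bias, we get
\begin{align*}
\E[(v^\top\Delta_h)^2]
&\le\E\Bigl[\bigl(\E[WZ\mid\Delta_{h+1}]\bigr)^2\Bigr]+\frac1N\E\bigl[W^2(Y+Z)^2\bigr]\\
&\le d\,m_{h+1}+\frac dN\bigl((H-h+1)^2+m_{h+1}\bigr).
\end{align*}
Hence $m_h\le d(1+1/N)\,m_{h+1}+d(H-h+1)^2/N$. We have $m_{H+1}=0$ and $(1+1/N)^H\le e$, so
\[
\E\bigl[(\hat V-V^\pi)^2\bigr]\le m_1\le\frac eN\sum_{h=1}^Hd^h(H-h+1)^2
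\le\frac{e\,d^H}{N}\sum_{k\ge1}\frac{k^2}{2^{k-1}}=\frac{12e\,d^H}{N}\le\frac{33\,d^H}{N}.
\]
The last claim follows from Markov's inequality.
\end{proof}

\section{Conclusion}

The lower bound of \citet{wfk} follows from a two-state chain, a telescoping sum and the Cauchy--Schwarz inequality. The chain is the discounted example of \citet{ajx} with discount factor $d^{-1/2}$, stopped after $H$ steps. It is also a hardest instance: for $d\ge2$ and $\varepsilon\le1/2$, offline policy evaluation under realizability and optimal coverage has minimax sample complexity $\Theta(d^H/\varepsilon^2)$ per level.

\end{document}
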